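# Sharp limits on the confidence of piecewise polynomial estimators built from local moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binev, Cohen, Dahmen and DeVore showed that, for an arbitrary marginal measure, piecewise polynomial least squares need not converge at the optimal rate with high probability. We show that an obstruction already lies in the information that least squares retains, and we determine its exact size.

Let the responses be bounded by one, and let the regression function lie in the unit ball of their class $\mathcal A^\gamma\cap\mathcal B^s$ for degree $K\ge1$ in dimension $d$. Consider all estimators that see the $m$ sample points, but see the responses only through their moments of degree at most $D$, where $D\ge K$, on the dyadic cubes of level $J=O(\log m)$. For $\eta$ between a constant multiple of $m^{-s/(2s+1)}+2^{-\gamma dJ}$ and a small constant, the best worst-case probability of an error larger than $\eta$ has order
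$$\big(2^{-2\gamma dJ}/(m\eta^4)\big)^{\lfloor D/K\rfloor}.$$
The same lower bound holds for truncated empirical risk minimization with any convex loss, at the same degree and depth, when ties are resolved against the algorithm. For $D=K$, one convex loss attains it.

## 1 Introduction

We study how reliable a piecewise polynomial regression estimator can be when nothing is assumed about the distribution of the inputs. Let $\rho$ be an unknown probability measure on $X\times[-1,1]$, where $X=[0,1)^d$, and let $\rho_X$ be its marginal on $X$. From a sample $\mathbf z$ of $m$ independent observations $(x_i,y_i)$, one builds an estimator $f_{\mathbf z}$ of $f_\rho(x):=E(y\mid x)$. With $\|\cdot\|$ the norm of $L_2(X,\rho_X)$, we measure its performance by
$$P\{\|f_\rho-f_{\mathbf z}\|>\eta\}.\tag{1.1}$$
The minimax value of (1.1) over a class of measures is the accuracy confidence function of [8].

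For piecewise constants, the algorithms of [4] reach the accuracy $(\log m/m)^{s/(2s+1)}$ on classes of approximation order $s$. Their failure probability is $O(m^{-\beta})$, for any prescribed $\beta$ and any $\rho_X$. Binev, Cohen, Dahmen and DeVore [2] extend this to degree $K\ge1$ under a regularity condition on $\rho_X$, their Assumption A. They also give an example in which one remote observation ruins a least squares line.

They leave open whether their estimate for uniform partitions needs Assumption A. They also suggest that, for general measures, an alternative to empirical risk minimization has to be found. Several remedies are discussed in [3]. The example of [2] does not rule out other methods, since it concerns least squares only. Moreover, its version for partitions is not bounded in the class $\mathcal A^\gamma$ used in the positive results.

There are two natural ways to modify least squares. One can keep the local sums $\sum_i y_iq(x_i)\chi_I(x_i)$, which make the algorithms of [2] easy to update, and process them in a better way. Or one can replace the square loss by another convex loss. We prove that both have the same limitation, and we find the exact limit of the first.

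Suppose that sums against polynomials $q$ of degree at most $D$ are available. On the uniform partitions of [2], the best failure probability at the above accuracy is $m^{-\beta^*+o(1)}$, where
$$\beta^*=\frac{\lfloor D/K\rfloor}{2s+1}.\tag{1.2}$$
At the depth of the adaptive algorithm of [2], the exponent is $2\beta^*$. Hence Assumption A cannot simply be dropped from Theorems 4.4 and 4.5 of [2], however the local least squares data are processed. On the other hand, every $\beta$ can be reached at the same depths, for all $\rho_X$, by recording moments of degree about $(2s+1)\beta K$. The exponent improves only when $D$ passes a multiple of $K$.

The closest later work known to us is that of Mourtada, Vaškevičius and Zhivotovskiy [15]. They prove that two estimators, truncated least squares and the estimator of Forster and Warmuth [10], can have constant excess risk with constant probability. In their example the regression function is far from the linear model. They also construct an estimator with exponential tails, which uses the individual observations. Our lower bound covers all ways of processing the moments, applies to well approximable functions, and is matched by an upper bound. Convex losses are ruled out in [7] for a different problem, in which an adversary corrupts responses. Here the data are not corrupted.

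The results are stated in §2. The counterexamples are given in §3 and the matching estimators in §4.

## 2 Estimating the regression function from local information

### 2.1 Adaptive partitions and prior classes

Let $\mathcal D_j$ be the set of half-open dyadic cubes in $X$ of side $2^{-j}$. A *dyadic partition* is a finite partition of $X$ into dyadic cubes. Its *depth* is the largest level of its cells. We write $\Pi_K$ for the polynomials of total degree at most $K$, and $T_b(u):=\operatorname{sign}(u)\min\{|u|,b\}$ for truncation.

Fix $K\ge1$. Let $P_\Lambda$ be the $L_2(\rho_X)$-orthogonal projector onto the piecewise polynomials of degree $K$ on $\Lambda$, and put $P_j:=P_{\mathcal D_j}$. For $I\in\mathcal D_j$ let $e_I(f):=\|(P_{j+1}f-P_jf)\chi_I\|$. Let $\mathcal T(f,\tau)$ be the set of dyadic cubes that contain some $I$ with $e_I(f)>\tau$. The classes $\mathcal A^\gamma$ and $\mathcal B^s$ of [2, 4], where $\gamma,s>0$, are defined by the finiteness of
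$$|f|_{\mathcal A^\gamma}:=\sup_{j\ge0}2^{\gamma dj}\|f-P_jf\|,\qquad |f|^p_{\mathcal B^s}:=\sup_{\tau>0}\tau^p\,\#\mathcal T(f,\tau),\quad \frac1p=s+\frac12 .$$

We denote by $\Theta$ the set of all $\rho$ for which both seminorms of $f_\rho$ are at most one. No condition is placed on $\rho_X$. By [2, (2.20)], for $\rho\in\Theta$ and $n\ge1$ there is a dyadic partition $\Lambda$ with
$$\#\Lambda\le n,\qquad \|f_\rho-P_\Lambda f_\rho\|\le Cn^{-s}.\tag{2.1}$$

### 2.2 Two families of algorithms

Fix integers $J\ge0$ and $D\ge K$. A **moment estimator of type $(J,D)$** is any measurable, possibly randomized, function of the points $x_1,\dots,x_m$ and of the numbers
$$\sum_{i=1}^m y_i\,q(x_i)\chi_I(x_i),\qquad I\in\mathcal D_J,\quad q\in\Pi_D.\tag{2.2}$$
Its output need not be a piecewise polynomial.

The numbers (2.2), together with the $x_i$, determine the normal equations on all cubes of level at most $J$. The family therefore contains the uniform and thresholding algorithms of [2]. It also contains their variants with ridge or spectral regularization, or with the leverage correction of [10].

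A **convex risk minimizer of type $(J,D)$** uses a real-valued loss $\ell(u,y)$ that is convex in $u$. The loss may depend on $m$ and on the target accuracy. The algorithm selects a dyadic partition $\Lambda$ of depth at most $J$ by an arbitrary rule and returns
$$f_{\mathbf z}=\sum_{I\in\Lambda}T_1(q_I)\chi_I,\qquad q_I\in\operatorname*{argmin}_{q\in\Pi_D}\sum_{x_i\in I}\ell(q(x_i),y_i).$$
For this family we count a sample as a failure in (1.1) if a minimizer does not exist, or if some choice of minimizers has error larger than $\eta$. A convention of this kind is needed, since every polynomial minimizes the zero loss.

### 2.3 Estimates in probability

Throughout, we write
$$\nu:=\lfloor D/K\rfloor,\qquad \varepsilon:=2^{-\gamma dJ},\qquad \delta:=\min\Big\{1,\frac{\varepsilon^2}{m\eta^4}\Big\}.$$
Unless stated otherwise, constants are positive and depend only on $d,K,D,\gamma,s$.

**Theorem 2.1** *There are constants $c_0,c_1$ such that, whenever $m^{-1/2}\le\eta\le c_0$, every moment estimator and every convex risk minimizer of type $(J,D)$ satisfies*
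$$\sup_{\rho\in\Theta}P\{\|f_\rho-f_{\mathbf z}\|>\eta\}\ge c_1\delta^\nu.\tag{2.3}$$
*For moment estimators this remains true if $\rho_X$ is known.*

**Theorem 2.2** *There is a moment estimator of type $(J,D)$, independent of $\gamma$, $s$ and $\eta$, such that for all $\eta\ge C_0(m^{-s/(2s+1)}+\varepsilon)$,*
$$\sup_{\rho\in\Theta}P\{\|f_\rho-f_{\mathbf z}\|>\eta\}\le C\delta^\nu+Ce^{-cm\eta^2/(J+1)}.\tag{2.4}$$
*When $D=K$, it can be chosen to be a convex risk minimizer as well.*

If $J=O(\log m)$, the last term of (2.4) decays faster than any power of $m$. The two bounds then agree on their common range, up to constants that also depend on the bound for $J/\log m$.

Let us specialize to the depths used in [2]. Put $r_m:=(\log m/m)^{s/(2s+1)}$, and let $\eta$ be a sufficiently large fixed multiple of $r_m$. The best worst-case failure probability among moment estimators is as follows.

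- In the setting of [2, Theorem 4.4] we have $\gamma=s$ and $\varepsilon\asymp r_m$. The probability has order $(mr_m^2)^{-\nu}=m^{-\nu/(2s+1)+o(1)}$, which is (1.2).
- In the setting of [2, Theorem 4.5] we have $\varepsilon^2\asymp\log m/m$. The probability has order $(\log m)^\nu(mr_m^2)^{-2\nu}=m^{-2\nu/(2s+1)+o(1)}$.

As in [2], the measures behind (2.3) change with $m$. For moment estimators this can be avoided at an arbitrarily small cost.

**Theorem 2.3** *Let $J_m\to\infty$, $m^{-1/2}\le\eta_m\to0$ and $0<b_m\to0$, and let $\delta_m$ be the corresponding value of $\delta$. For every sequence of moment estimators of types $(J_m,D)$ there is a single $\rho$, with $f_\rho\in\mathcal A^\gamma\cap\mathcal B^s$, such that*
$$P\{\|f_\rho-f_{\mathbf z}\|>\eta_m\}\ge b_m\delta_m^\nu\quad\text{for infinitely many }m.$$

Taking $\eta_m=r_m\log m$ shows that the two exponents above cannot be improved by letting the constants in the error bounds depend on $\rho$.

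## 3 A counterexample for every degree

As in [2, §3], we use remote points of small mass. Here $\nu$ of them are placed so that small changes in their responses cancel the whole contribution of the signal to (2.2).

A relation that annihilates $\Pi_D$ on a line needs $D+2$ points. We place the missing ones near the other $K-1$ zeros of the approximating polynomial. There they can carry large mass and still add almost nothing to the approximation error. This is the source of the ratio $D/K$.

Set
$$\mu_*:=\frac1{2D+4},\qquad \alpha:=2^{-\nu-5}\mu_*,\qquad \theta:=2^{\nu+3}\mu_*^{-1/2}\eta .$$
We fix $c_0$ so small that $m^{-1/2}\le\eta\le c_0$ implies
$$8\theta^2/\mu_*\le1/100,\qquad m\ge16/\mu_*^2.\tag{3.1}$$
In particular $4\eta\le\theta\le1/8$ and $m\ge4\nu^2$.

**Lemma 3.1** *There is a constant $c_2\le1/(2\nu)$ with the following property. Let $m^{-1/2}\le\eta\le c_0$ and $Q\in\mathcal D_J$. There is a set $\Omega\subset Q$ of $D+2$ collinear points, consisting of two signal points, $\nu$ rare points and $D-\nu$ screen points. It carries a probability measure $\mu$, a function $f$ and nonzero numbers $\Delta_a$, $a\in\Omega$, such that:*

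*(i) $\sum_{a\in\Omega}\Delta_aq(a)=0$ for all $q\in\Pi_D$.*

*(ii) Each rare point has mass $\kappa:=c_2\delta/m$. All other points have the same mass $\mu_0\ge\mu_*$.*

*(iii) At the signal points, $\Delta_a=m\mu_0f(a)$ and $4\mu_*^{-1/2}\eta\le|f(a)|\le\theta$. At all other points, $f(a)=0$ and $|\Delta_a|\le\alpha$.*

*(iv) With respect to $\mu$, we have $|f|_{\mathcal A^\gamma}\le1$, $|f|_{\mathcal B^s}\le1$, and $e_I(f)=0$ for $I\ne Q$.*

**Proof:** We work on the real line and move the points into $Q$ at the end.

**1. The points.** Let $L:=2^{\nu+1}m\theta/\alpha\ge1$. The signal points are $-1$ and $0$. The rare points are $L,2L,\dots,\nu L$. Since $D-\nu\le(K-1)(\nu+1)$, we can arrange the screen points in groups
$$\{jB+ih:\ 0\le i<n_j\},\qquad j=1,\dots,K-1,\qquad 0\le n_j\le\nu+1.$$
Here $h>0$ will be small, and $B$ will be chosen last and large. The masses are prescribed by (ii), with $\mu_0=(1-\nu\kappa)/(D+2-\nu)\ge\mu_*$.

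**2. The relation.** The divided difference weights $\omega_a:=\prod_{b\ne a}(a-b)^{-1}$ annihilate polynomials of degree $D$. Put $\Delta_a:=m\mu_0\theta\,\omega_a/\omega_0$. As $B\to\infty$,
$$\Big|\frac{\omega_{-1}}{\omega_0}\Big|\to\prod_{i=1}^\nu\frac{iL}{iL+1}\in[2^{-\nu},1),\qquad \Big|\frac{\omega_{iL}}{\omega_0}\Big|\to\binom\nu i\frac1{iL+1}\le\frac{2^\nu}L .$$
For $a$ in the $j$-th screen group, $|\omega_a|$ has order $B^{-(D+2-n_j)}$, while $|\omega_0|$ has order $B^{-(D-\nu)}$. Since $n_j\le\nu+1$, the ratio $\omega_a/\omega_0$ tends to zero.

Define $f(a):=\Delta_a/(m\mu_0)$ at the signal points and $f:=0$ elsewhere. Then (i) and (iii) hold for large $B$.

**3. Approximation.** Let $l$ be the affine interpolant of $f$ at $-1$ and $0$, so that $|l(t)|\le3\theta t$ for $t\ge1$. Consider
$$g(t):=l(t)\prod_{j=1}^{K-1}\Big(1-\frac t{jB}\Big),$$
which has degree at most $K$. As $B\to\infty$, $g-f$ tends to zero at the signal points. The upper limit of $|g|$ is at most $3\nu\theta L$ at the rare points and at most $Ch$ at the screen points. Since $\theta L=Cm\eta^2$,
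$$\limsup_{B\to\infty}\|f-g\|^2_{L_2(\mu)}\le C\kappa m^2\eta^4+Ch^2\le Cc_2\varepsilon^2+Ch^2 .$$
The sequence $(J+1)^{1/p}2^{-\gamma dJ}$ is bounded. We may therefore choose $c_2$, then $h$, then $B$, so that
$$\|f-g\|_{L_2(\mu)}\le\min\{\varepsilon,(J+1)^{-1/p}\}.\tag{3.2}$$

**4. Placement.** Map the points affinely into a segment of $Q$ parallel to the first axis. Do this so that the signal points fall in one child of $Q$ and all other points in a second child. On each child, $f$ agrees $\mu$-almost everywhere with an affine function.

Thus $\|f-P_jf\|$ vanishes for $j>J$ and is bounded by (3.2) for $j\le J$. Only $e_Q(f)$ can be nonzero, and it too is bounded by (3.2). Since $Q$ lies in exactly $J+1$ dyadic cubes, (iv) follows. □

### 3.1 Moment estimators

We use Le Cam's two-point method (see [16, Chapter 2]). Let $\varphi(u):=2\cos^2(\pi u)$ for $|u|\le1/2$, and $\varphi(u):=0$ otherwise. This is a probability density, and $\|(\sqrt\varphi)'\|_{L_2(\mathbb R)}=\pi$.

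Total variation is bounded by the $L_2$ distance of root densities, and the square of that distance is subadditive over products. Hence, if $\xi$ has independent coordinates with density $\varphi$,
$$d_{TV}(\xi+v,\xi+v')\le\pi\Big(\sum_i(v_i-v_i')^2\Big)^{1/2}\tag{3.3}$$
for all vectors $v,v'$.

The weight $w$ in the next lemma is needed only for Theorem 2.3.

**Lemma 3.2** *In the setting of Lemma 3.1, let $m'\ge m$ be an integer and $w:=m/m'$. Let $\rho_X=w\mu+(1-w)\mu'$, where $\mu'$ is a probability measure with $\mu'(\Omega)=0$. Let $f^0,f^1$ be bounded by $1/2$ and agree outside $\Omega$, with $f^0=0$ and $f^1=f$ on $\Omega$. Define $\rho^\sigma$ by $y=f^\sigma(x)+\xi$, where $\xi$ is independent of $x$ and has density $\varphi$. Then every moment estimator of type $(J,D)$ based on $m'$ observations satisfies*
$$\max_{\sigma=0,1}P_{\rho^\sigma}\{\|f^\sigma-f_{\mathbf z}\|>\sqrt w\,\eta\}\ge c_3\delta^\nu,\qquad c_3:=\tfrac1{16}(c_2/2)^\nu .$$

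**Proof:** Let $n_a$ be the number of observations at $a$. The event $E_1$ that $n_a=1$ at every rare point has probability
$$m'(m'-1)\cdots(m'-\nu+1)(w\kappa)^\nu(1-\nu w\kappa)^{m'-\nu}\ge\tfrac12(c_2\delta/2)^\nu .$$
Given $E_1$, each other $n_a$ is binomial, with mean in $[(m-2\nu)\mu_0,m\mu_0]$. The conditional expectation of
$$V:=\sum_{a\text{ not rare}}(n_a-m\mu_0)^2$$
is thus at most $m+4\nu^2\le2m$. The event $E:=E_1\cap\{V\le4m\}$ therefore satisfies
$$P(E)\ge\tfrac14(c_2\delta/2)^\nu.\tag{3.4}$$
On $E$, (3.1) gives $n_a\ge m\mu_0/2$ at all signal and screen points.

Fix sample points for which $E$ holds. Put $v_i:=\Delta_a/n_a$ if $x_i=a\in\Omega$, and $v_i:=0$ otherwise. Then $|v_i|\le1/2$. By (i), the response vectors $y$ and $y+v$ have the same moments (2.2), so the estimator treats them identically. By (iii),
$$\sum_i\big(v_i-(f^1-f^0)(x_i)\big)^2=\sum_{a\text{ signal}}\frac{f(a)^2(m\mu_0-n_a)^2}{n_a}+\sum_{a\text{ not signal}}\frac{\Delta_a^2}{n_a}\le\frac{8\theta^2}{\mu_*}+D\alpha^2\le\frac1{50}.$$
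By (3.3), the conditional law of $y+v$ under $\rho^0$ is within $1/2$ in total variation of that of $y$ under $\rho^1$. The same is then true of the two conditional laws of $f_{\mathbf z}$.

Since $\|f^1-f^0\|\ge4\sqrt w\,\eta$, no output is accurate for both measures. The two conditional failure probabilities thus add up to at least $1/2$. We conclude by (3.4). □

The case $w=1$ proves Theorem 2.1 for moment estimators, because $\rho^0,\rho^1\in\Theta$ have the same marginal.

### 3.2 Convex risk minimizers

We now prove the second half of Theorem 2.1. Suppose that a convex risk minimizer has failure probability less than $c_1\delta^\nu$ for all $\rho\in\Theta$, where $c_1:=2^{-\nu}c_3$. We derive a contradiction in three steps.

**1. The loss behaves like a weighted square loss.** Let $|u|\le1/4$, and let $g_\pm$ be any subgradients of $\ell(\cdot,\pm1)$ at $u$. We claim that
$$g_\pm=\psi\,(u^*\mp1)\quad\text{for some }\psi>0\text{ and }|u^*-u|\le4\eta.\tag{3.5}$$

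Take for $\rho_X$ a single atom, and let $y=\pm1$ have mean $u+2\eta$. This measure is in $\Theta$. By Chebyshev's inequality, the sample mean $\bar y$ lies in $[u,u+4\eta]$ with probability at least $3/4$. So the algorithm succeeds on some such sample.

For this sample, the convex function $(1+\bar y)\ell(\cdot,1)+(1-\bar y)\ell(\cdot,-1)$ has minimizers, and all of them are larger than $u$. Therefore the affine function
$$G(v):=(1+v)g_++(1-v)g_-$$
is negative at $\bar y$. Using the mean $u-2\eta$ instead, we find a point of $[u-4\eta,u]$ where $G$ is positive. Thus $G$ is strictly decreasing and has a zero $u^*$ within $4\eta$ of $u$. This gives (3.5) with $\psi=(g_--g_+)/2$.

**2. An accurate fit is wrong at a rare point.** Now take $\rho_X=\mu$ from Lemma 3.1, and let $y=\pm1$ have conditional mean $f$. Write $Y_a:=\sum_{x_i=a}y_i$. Consider the event on which

- $E$ holds, with $w=1$;
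- $Y_b=\operatorname{sign}\Delta_b$ at each rare point $b$;
- $|Y_a-n_af(a)|\le2\sqrt m$ at both signal points.

By Chebyshev's inequality, its probability is at least $\frac34 2^{-\nu}P(E)>c_1\delta^\nu$. So the algorithm succeeds on some sample in this event. For this sample, $|Y_a|\le2m\theta$ at the signal points.

The set $\Omega$ lies in one cell of the selected partition. Let $u_a$ be the value at $a$ of a minimizing polynomial on that cell. Success implies $|T_1(u_a)-f(a)|\le\mu_*^{-1/2}\eta$ at the signal and screen points. In particular $|u_a|\le2\theta\le1/4$ there.

By (iii), $\Delta_au_a\ge12m\eta^2\ge12$ at each signal point, and $|\Delta_au_a|\le\alpha$ at each screen point. Since $\sum_a\Delta_au_a=0$ and $D\alpha<1$, some rare point $b$ has $\Delta_bu_b<-\alpha$. As $|\Delta_b|\le\alpha$, this gives
$$Y_bu_b<-1.\tag{3.6}$$

**3. The optimality condition.** The values of $\Pi_D$ on $D+2$ collinear points fill a hyperplane, namely $\sum_a\Delta_au_a=0$. Hence there is a multiplier $\zeta$ such that, for every $a$, the number $\zeta\Delta_a$ is a subgradient of $\sum_{x_i=a}\ell(\cdot,y_i)$ at $u_a$.

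At a signal point $a$, write this subgradient in terms of some $g_\pm$ and apply (3.5). This gives
$$|\zeta\Delta_a|=\psi\,|n_au^*-Y_a|\le5m\theta\psi .$$
Since $|\Delta_a|\ge2^{-\nu-1}m\mu_*\theta$, we obtain $|\zeta|\alpha\le5\psi/16$.

On the other hand, suppose that $Y_b=1$. Then $u_b<-1<u_a$ by (3.6), and monotonicity of subgradients gives $\zeta\Delta_b\le g_+\le-\psi/2$. If $Y_b=-1$, we get $\zeta\Delta_b\ge g_-\ge\psi/2$ in the same way. In both cases $|\zeta|\alpha\ge\psi/2$. This contradiction completes the proof of Theorem 2.1. □

### 3.3 A single measure

**Proof of Theorem 2.3:** For $n\ge1$ let $w_n:=2^{-n}$ and $R_n:=[2^{-n},2^{1-n})\times[0,2^{-n})^{d-1}$. Choose increasing integers $m_n$, divisible by $2^n$, such that the levels $J_{m_n}\ge n$ are strictly increasing.

Apply Lemma 3.1 in a cube $Q_n\subset R_n$ of level $J_{m_n}$, with $m$ and $\eta$ replaced by $w_nm_n$ and $w_n^{-1/2}\eta_{m_n}$. Denote the resulting objects by $\mu^{(n)},f_n,\theta_n$. If the $m_n$ grow fast enough, the lemma applies and
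$$\theta_n\le2^{-\gamma dn},\qquad b_{m_n}\le c_3w_n^\nu .$$
The value of $\delta$ for the $n$-th construction is at least $w_n\delta_{m_n}$.

Put $\rho_X:=\sum_nw_n\mu^{(n)}$. For $\sigma\in\{0,1\}^{\mathbb N}$ put $f^\sigma:=\sum_n\sigma_nf_n$, each $f_n$ being extended by zero. Add independent noise with density $\varphi$.

Consider approximation at level $j$. The constructions with $n\le j$ occupy separate cells, and each contributes at most $w_n2^{-2\gamma dj}$ to the squared error. The others lie in $[0,2^{-j})^d$, where approximation by zero costs at most $\sum_{n>j}w_n\theta_n^2$. Hence $|f^\sigma|_{\mathcal A^\gamma}\le1$.

Moreover, $e_I(f^\sigma)$ vanishes unless $I$ is some $Q_n$ or some $[0,2^{-j})^d$. There are at most two such cubes at level $j$, and they satisfy $e_I(f^\sigma)\le2^{-\gamma dj}$. Thus $\mathcal T(f^\sigma,\tau)$ is empty for $\tau\ge1$ and has at most $C\log^2(2/\tau)$ elements for $\tau<1$. So $f^\sigma\in\mathcal B^s$.

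Now draw $\sigma$ uniformly at random. By Lemma 3.2, whatever the other coordinates are, at least one value of $\sigma_n$ gives the required inequality at $m=m_n$. Each of these inequalities therefore holds with probability at least $1/2$ over $\sigma$. By Fatou's lemma, infinitely many of them hold for some $\sigma$. □

**Remark 3.3** Least squares itself does not attain (2.3). Let $K=D=1$, and adapt the example of [15] as follows. Put equal masses at $t=\pm1$, with $y=\pm4\eta$. Put mass $cm^{-1}\min\{1,\varepsilon^2/\eta^2\}$ at $t=\sqrt m$, with $y=0$. Placed as in Lemma 3.1, this measure is in $\Theta$ for small $c$.

With probability at least $c'\min\{1,\varepsilon^2/\eta^2\}$, the remote point is drawn once and the other abscissas have a sum of modulus at most $2\sqrt m$. The fitted slope is then $2\eta(1+O(1/m))$, so the error exceeds $\eta$ for large $m$. In the setting of [2, Theorem 4.4], this failure probability is bounded away from zero.

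## 4 Matching results in probability for arbitrary $\rho_X$

In this section we write $f:=f_\rho$, $\xi_i:=y_i-f(x_i)$, $\lambda:=\dim\Pi_D$ and $A:=8\sqrt\lambda$.

Let $\Sigma_n^K$ be the set of piecewise polynomials of degree $K$ on dyadic partitions with at most $n$ cells and depth at most $J$. Define $\Sigma_n^D$ likewise. There are at most $4^n$ such partitions, since each is coded by a binary word of length less than $2n$. The common refinement of two of them has at most $2n$ cells.

We identify a function with its vector of values at the $x_i$, and use the unnormalized $\langle\cdot,\cdot\rangle$, $|\cdot|_1$ and $|\cdot|_2$ of $\mathbb R^m$. We also use the norm
$$[q]_n:=\min\{|q'|_1+\sqrt n\,|q''|_2:\ q=q'+q''\},$$
whose role for sums of bounded random variables goes back to [14].

### 4.1 The estimator

Let $t\ge1$ be an integer. We call $S\in\Sigma_t^K$ **$t$-admissible** if the following two conditions hold.

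(a) There is a set $O$ of at most $\nu-1$ indices such that $\sum_{i\notin O}|S-T_2S|(x_i)\le t$.

(b) $|\langle y-T_2S,q\rangle|\le(A+3\sqrt\nu)[q]_n$ for all $n\ge t$ and all $q\in\Sigma_{2n}^D$.

Condition (b) is a residual test in the spirit of [6]. It involves $y$ only through (2.2). Admissibility is preserved when $t$ increases. The function $S=0$ is $m$-admissible, since $[q]_n=|q|_1$ for $n\ge m$.

**Algorithm:** Find the smallest $t$ for which a $t$-admissible function exists. Make a measurable choice $\hat S$ of such a function, and return $f_{\mathbf z}:=T_1\hat S$.

We make no claim about the cost of this search. A convex alternative for $D=K$ is given in §4.3.

The main point is that two admissible functions are close after truncation. To see this, we multiply their difference by a polynomial that vanishes at the most extreme sample points, much as an error locator does in algebraic decoding. The two functions may have $2(\nu-1)$ exceptional points between them. The next lemma shows that degree $\nu-1$ still suffices, and this is what makes the exponent sharp.

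**Lemma 4.1** *Let $k\ge0$, $R>0$ and $U_1,\dots,U_m\in\mathbb R^2$. Suppose that each of the two coordinates exceeds $R$ in modulus for at most $k$ indices. Then there is a polynomial $W$ of degree at most $k$ such that*

- *$W(U_i)\ge2^{-k}$ if $|U_i|_\infty\le R$;*
- *$|W(U_i)|\le5^k$ if $|U_i|_\infty\le8R$;*
- *$W(U_i)=0$ if $|U_i|_\infty>8R$.*

**Proof:** Consider the points with $|U_i|_\infty>8R$. Let $n_1$ of them have only the first coordinate larger than $R$ in modulus, $n_2$ only the second, and $n_3$ both. Pair points of the first kind with points of the second kind as long as possible, and leave the rest single. This gives $\max\{n_1,n_2\}+n_3\le k$ groups.

For each group there is a linear form $\phi$ that equals one on the group and has both coefficients bounded by $1/(7R)$. For a single point, use its largest coordinate. For a pair, the $2\times2$ system has diagonal entries larger than $8R$ and off-diagonal entries at most $R$ in modulus, which gives the bound.

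Thus $|\phi(U)|\le|U|_\infty/(2R)$. The product of the factors $1-\phi$ has the required properties. □

**Lemma 4.2** *If $S$ and $S'$ are $t$-admissible, then $|T_2S-T_2S'|_2^2\le Ct$.*

**Proof:** By (a), Lemma 4.1 applies to $U_i:=(S(x_i),S'(x_i))$ with $R=3t$ and $k=\nu-1$. Since $K\nu\le D$,
$$q:=(S-S')\,W(S,S')\in\Sigma_{2t}^D .$$
At every sample point, $|q|\le16R\,5^k$.

Put $h:=T_2S-T_2S'$, so that $|h|\le4$. Let $G$ be the set of indices outside both exceptional sets, and let $h_G$ equal $h$ on $G$ and zero elsewhere. On $G$ we have $2^{-k}\le W\le5^k$ and $h\,(S-S')\ge h^2$. At most $2k$ indices are outside $G$. Therefore
$$\langle h,q\rangle\ge2^{-k}|h_G|_2^2-Ct .$$

Split $q=q'+q''$ with $q'':=Wh_G$. Condition (a) gives $|q'|_1\le Ct$. Applying (b) to both $S$ and $S'$, we find
$$\langle h,q\rangle\le C[q]_t\le C(t+\sqrt t\,|h_G|_2).$$
Hence $|h_G|_2^2\le Ct$. The remaining indices contribute at most $32k$ to $|h|_2^2$. □

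### 4.2 Probability estimates

We need three lemmas. They control the noise, the approximation error at the sample points, and the passage from the sample to $\rho_X$.

**Lemma 4.3** *With probability at least $1-2e^{-t}$, we have $|\langle\xi,q\rangle|\le A[q]_n$ for all $n\ge t$ and $q\in\Sigma_{2n}^D$.*

**Proof:** Condition on the $x_i$. Fix $q$ and an optimal splitting $q=q'+q''$. We have $\langle\xi,q'\rangle\le2|q'|_1$. Hoeffding's inequality for $\langle\xi,q''\rangle$ then gives
$$P\{\langle\xi,q\rangle>\tfrac A2[q]_n\}\le e^{-A^2n/8}=e^{-8\lambda n}.$$
For a fixed partition, the vectors $q$ form a space of dimension at most $2\lambda n$. Its unit sphere for $[\cdot]_n$ has a $1/2$-net with at most $5^{2\lambda n}$ elements. A bound $A/2$ on the net gives the bound $A$ on the sphere. Finally $4^{2n}5^{2\lambda n}e^{-8\lambda n}\le e^{-n}$, and we sum over $n\ge t$. □

Let $H(u):=\min\{u^2,|u|\}$.

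**Lemma 4.4** *Let $\rho\in\Theta$ and $t\ge C_1(m^{1/(2s+1)}+m\varepsilon^2)$, with $C_1$ sufficiently large. There is a deterministic $S_0\in\Sigma_t^K$ with $\|f-S_0\|^2\le t/m$ such that, outside an event of probability at most*
$$C(m\varepsilon^2/t^2)^\nu+e^{-ct/(J+1)},$$
*the following holds. We have $\sum_i\min\{1,(f-S_0)^2(x_i)\}\le t$, and there are $S\in\Sigma_t^K$ and a set $O$ of at most $\nu-1$ indices with*
$$\sum_{i\notin O}H\big((f-S)(x_i)\big)\le t.\tag{4.1}$$

**Proof:** We use the following consequence of Bennett's inequality [5, Theorem 2.9]. If $Z_i\in[0,b]$ are independent, and $\sum EZ_i$ and $\sum EZ_i^2$ are both at most $v$, then for $u>0$
$$P\Big\{\sum_i Z_i>v+u\Big\}\le\Big(\frac{ev}{bu}\Big)^{u/b}.\tag{4.2}$$

Take a partition from (2.1) with at most $t/2$ cells, and replace the cells of level greater than $J$ by their ancestors of level $J$. Let $S_0$ be the projection of $f$ for the resulting partition. For $C_1$ large,
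$$m\|f-S_0\|^2\le Cmt^{-2s}+m\varepsilon^2\le t/30 .$$
Put $\Gamma:=2^d(J+1)$ and $Z_i:=\min\{\Gamma,H((f-S_0)(x_i))\}$. Apply (4.2) with $v=t/30$, $u=t/4$ and $b=\Gamma$. Except with probability $e^{-t/(4\Gamma)}$, we have $\sum Z_i\le t/2$. This gives the first assertion.

On this event, at most $t/(2\Gamma)$ indices have $Z_i=\Gamma$. Refine the partition until the cubes of level $J$ containing these points are cells. Each cube adds at most $\Gamma$ cells. Let $S:=P_Jf$ on these cubes and $S:=S_0$ elsewhere. Then $S\in\Sigma_t^K$, and the points outside these cubes contribute at most $t/2$ to (4.1).

For the remaining points we truncate as in the Fuk–Nagaev inequality [11]. Let $r:=f-P_Jf$, $b:=t/(4\nu)$ and $O:=\{i:|r(x_i)|>b\}$. Since $\|r\|\le\varepsilon$,
$$P\{\#O\ge\nu\}\le(m\varepsilon^2/b^2)^\nu .$$
By (4.2) with $v=m\varepsilon^2\le t/4$ and $u=t/4$,
$$P\Big\{\sum_{i\notin O}H(r(x_i))>t/2\Big\}\le(16e\nu\, m\varepsilon^2/t^2)^\nu .$$
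This proves (4.1). □

**Lemma 4.5** *For every $\rho_X$ and every integer $t\ge1$, with probability at least $1-2e^{-t}$, all $g\in\Sigma_{2t}^K$ satisfy*
$$m\int\min\{1,g^2\}\,d\rho_X\le C\Big(t+\sum_i\min\{1,g(x_i)^2\}\Big).$$

We prove this lemma in §4.4.

**Proof of the first part of Theorem 2.2:** Let $t$ be as in Lemma 4.4, and suppose that the conclusions of Lemmas 4.3–4.5 hold. Since $|f|\le1$, we have pointwise
$$|S-T_2S|\le H(f-S),\qquad |f-T_2S|\le3,\qquad (f-T_2S)^2\le3H(f-S).$$
The first inequality and (4.1) give (a). The other two give $|f-T_2S|_2^2\le9\nu t$, and hence $|\langle f-T_2S,q\rangle|\le3\sqrt\nu\,[q]_n$ for $n\ge t$. With Lemma 4.3 this gives (b).

So $S$ is $t$-admissible, and therefore so is $\hat S$. Lemma 4.2 yields $|f-T_2\hat S|_2^2\le Ct$. As $\min\{1,|f-\hat S|\}\le|f-T_2\hat S|$, we obtain
$$\sum_i\min\{1,(f-\hat S)^2(x_i)\}\le Ct.\tag{4.3}$$

By (4.3) and Lemma 4.4, the function $g:=\hat S-S_0\in\Sigma_{2t}^K$ satisfies $\sum_i\min\{1,g(x_i)^2\}\le Ct$. Moreover
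$$|f-T_1\hat S|\le|f-S_0|+2\min\{1,|g|\}.$$
Lemma 4.5 now gives
$$\|f-f_{\mathbf z}\|^2\le C_2t/m.\tag{4.4}$$

Take $t:=\lfloor m\eta^2/C_2\rfloor$. For $C_0$ large, it satisfies the hypothesis of Lemma 4.4. Adding the exceptional probabilities of the three lemmas gives (2.4). □

### 4.3 A convex algorithm for $D=K$

We use the matching loss, in the sense of [1], for a truncation operator:
$$\ell(u,y):=\int_0^uT_b(v)\,dv-yu,\qquad b:=4A+1 .$$
Let $(\hat\Lambda,\hat S)$ minimize
$$\sum_i\ell(S(x_i),y_i)+(2A^2+1)\,\#\Lambda\tag{4.5}$$
over dyadic partitions $\Lambda$ of depth at most $J$ and piecewise polynomials $S$ of degree $K$ on $\Lambda$. Put $f_{\mathbf z}:=T_1\hat S$.

Minimizers exist because $\ell$ is coercive in $u$. The functional depends on $y$ only through (2.2). It can be minimized by dyadic CART [9], with one convex problem of fixed dimension in each cube.

**Proof of the second part of Theorem 2.2:** Up to a term independent of $u$, the loss $\ell(u,y_i)$ equals $\Phi_i(u)-\xi_iu$, where
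$$\Phi_i(u):=\int_{f(x_i)}^u\big(T_b(v)-f(x_i)\big)\,dv .$$
Let $\Psi(r):=\min\{r^2/2,\,2A|r|\}$. Since $|f|\le1$,
$$\Psi(r)\le\Phi_i(f(x_i)+r)\le(b+1)H(r).\tag{4.6}$$
Splitting a vector $r$ according to whether $|r_i|>4A$, we also find
$$A[r]_n\le\tfrac12\sum_i\Psi(r_i)+A^2n.\tag{4.7}$$

Let $S$ be given by Lemma 4.4. Here $\nu=1$, so $O$ is empty. Put $N:=\#\hat\Lambda$ and $n:=\max\{t,N\}$. Minimality in (4.5), together with (4.1), (4.6) and Lemma 4.3, gives
$$\sum_i\Psi\big((\hat S-f)(x_i)\big)+(2A^2+1)N\le Ct+A[\hat S-f]_n+A[S-f]_n .$$
Apply (4.7) to the last two terms and use $n\le t+N$. This gives
$$\tfrac12\sum_i\Psi\big((\hat S-f)(x_i)\big)+N\le Ct .$$
Since $\min\{1,r^2\}\le2\Psi(r)$, (4.3) holds, and $\hat S$ has at most $Ct$ cells. This is true for every choice of minimizers. We obtain (4.4) as before, using Lemma 4.5 with a constant multiple of $t$, and (2.4) follows. □

### 4.4 Proof of Lemma 4.5

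The proof combines the exchangeability of leverages, used in [10, 15], with a splitting into blocks as in [13].

**1. One block.** For a list $V$ of $k\ge0$ points, let
$$h_V(x):=\sup\Big\{\min\{1,q(x)^2\}:\ q\in\Pi_K,\ \sum_{x'\in V}q(x')^2\le1\Big\}.$$
Consider the orthogonal projector of $\mathbb R^{k+1}$ onto the values of $\Pi_K$ on the list $(V,x)$. Its diagonal entry at $x$ is at least $h_V(x)/2$, because $\min\{1,a\}\le2a/(1+a)$ for $a\ge0$. Its trace is at most $\lambda$.

If the points of $V$ are independent with law $\mu$, exchangeability gives $E\int h_V\,d\mu\le2\lambda/(k+1)$. Call $V$ *good* if $\int h_V\,d\mu\le8\lambda/(k+1)$. This has probability at least $3/4$.

**2. One cell.** Fix a partition $\Lambda$ with at most $2t$ cells, and ignore the cells of measure zero. Condition on the cell in which each $x_i$ falls. The $n_I$ points in a cell $I$ are then independent, with law $\mu_I:=\rho_X(\cdot\mid I)$.

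For each integer $b\ge1$, form from them, in order of index, $8b$ disjoint blocks of $\lfloor n_I/(8b)\rfloor$ points. By Hoeffding's inequality, fewer than $4b$ blocks are good with probability at most $e^{-b}$. Let $b_I\ge1$ be the smallest integer such that at least $4b$ blocks are good for every $b\ge b_I$. The $b_I$ are conditionally independent, and $P\{b_I>b\}\le2e^{-b}$.

Given $q\in\Pi_K$, let $a:=\sum_{x_i\in I}\min\{1,q(x_i)^2\}$ and $b:=b_I+\lfloor a\rfloor$. Since $4b>a$, some good block $V$ contributes less than one to $a$. Then $\sum_{x'\in V}q(x')^2<1$, so $\min\{1,q^2\}\le h_V$ everywhere. Hence
$$n_I\int\min\{1,q^2\}\,d\mu_I\le64\lambda\,(b_I+a).$$

**3. Summation.** It follows that every piecewise polynomial $g$ of degree $K$ on $\Lambda$ satisfies
$$m\int\min\{1,g^2\}\,d\rho_X\le128\lambda\Big(\sum_Ib_I+\sum_i\min\{1,g(x_i)^2\}\Big)+\sum_I\big(m\rho_X(I)-2n_I\big)_+ .$$
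The tail bound for the $b_I$ gives $E\exp(\frac12\sum_Ib_I)\le C^t$.

The last sum is the maximum of $m\rho_X(U)-2n_U$ over the at most $4^t$ unions $U$ of cells, where $n_U$ counts the sample points in $U$. For each $U$,
$$E\exp\big(\tfrac12m\rho_X(U)-n_U\big)\le\exp\big(m\rho_X(U)(e^{-1}-\tfrac12)\big)\le1 .$$
Apply Markov's inequality and a union bound over the sets $U$ and the at most $4^{2t}$ partitions. With probability at least $1-2e^{-t}$, both sums over $I$ are at most $Ct$ for every partition. □
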